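# Silent pacemakers and firing excitable units: role reversal in mixed populations of active rotators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the excitable and the self-oscillatory units in an attractively coupled population of active rotators can exchange their roles, so that the former fire while the latter are silent. Let a fraction $p_1$ of the units have frequency $\omega_1<1$ and coupling strength $K_1$, and let the others have $\omega_2>1$ and $K_2$. For stationary states in the weak-noise limit, reversal requires $p_1(K_2-K_1)>\sqrt{\omega_2^2-\omega_1^2}$. This bound is asymptotically sharp for weakly coupled excitable units close to their threshold, whatever $p_1$ and $\omega_2$ are. In that limit, with noise of order $K_1^2$, we construct a reversed solution of the Fokker–Planck equation and find the critical noise intensity for its stability. In an open set of parameters close to the bound, no noise is needed. There the reversal is stable for all sufficiently weak noise, and in large finite noiseless populations it lasts forever from an open set of initial phases.

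## 1 Introduction

Rhythms in cardiac and neuronal tissue are usually explained by a division of labor: pacemaker cells generate the beat, and excitable cells pass it on [1]. Models of mixed populations therefore tend to ask how many pacemakers are needed to entrain the other units, or when the excitable units bring everything to a halt [2–6]. Here we ask whether the division of labor can be turned around. Can attractive coupling silence every unit that would fire on its own, while every unit that would rest on its own keeps firing?

Our starting point is the work of Sonnenschein, Peron, Rodrigues, Kurths and Schimansky-Geier [7]. They gave each of two kinds of active rotators [8] its own coupling strength. Within a Gaussian approximation they found resting, synchronized and incoherent regimes, and observed global excitability only when the pacemakers were the more strongly coupled units. We show that the same positive coupling-frequency correlation permits a reversal of roles. To our knowledge this possibility has not been considered before.

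A reversed state has one locked and one drifting group, as do the chimera states of Abrams *et al.* [9]. Those states and their variants [10] use phase lags, and the bump states of active rotators in [11] use repulsion. Our model has neither. The effect of noise on chimeras was studied by Laing [12] and by Tyulkina *et al.* [13], who found from a cumulant expansion and simulations that weak noise makes them attracting. The rigorous results on noisy rotators in [14,15] take the intrinsic dynamics to be weak compared with noise and coupling. We work in the opposite regime of weak noise, and we use no closure.

We obtain three results. First, a stationary reversal at weak noise needs an explicit minimal coupling mismatch (Theorem 1). Second, if the excitable units are weakly coupled and close to threshold, every larger mismatch produces a reversal at noise of order $K_1^2$. It is stable above an explicit critical noise intensity (Theorem 2). Third, in a parameter window next to the minimal mismatch, reversal persists without any noise (Theorem 3).

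The mechanism is simple. Excitable units that fire slowly and incoherently spend most of their time near the threshold phase. They thus create an almost constant field, which can lock the pacemakers. The pacemakers come to rest ahead of that phase, and their steady pull lifts the excitable units over the threshold. The difficulty is stability, since attractive coupling tends to synchronize the firing units.

Section 2 introduces the model and Sec. 3 its mean-field description. In Sec. 4 we determine the weak-noise response of a single group. The theorems are stated and proved in Sec. 5, and Sec. 6 concludes. The appendices contain an estimate, the treatment of finite populations, and a result on the particular frequencies used in [7].

## 2 Model

We consider the rotators of [7] with the excitation threshold scaled to one,
$$
\dot\phi_i=\omega_i-\sin\phi_i+\frac{K_i}{N}\sum_{l=1}^N\sin(\phi_l-\phi_i)+\xi_i(t).\tag{1}
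$$
The Gaussian white noises satisfy $\langle\xi_i(t)\xi_l(t')\rangle=2D\delta_{il}\delta(t-t')$. A fraction $p_1\in(0,1)$ of the units has parameters $(\omega_1,K_1)$, and the fraction $p_2=1-p_1$ has $(\omega_2,K_2)$. Throughout,
$$
0<\omega_1<1<\omega_2,\qquad K_1,K_2>0 .
$$
Thus group 1 is excitable and group 2 consists of pacemakers.

Without noise, reversal is impossible for a pair of units, and likewise for two fully synchronized groups. Whenever the two phases coincide, the coupling vanishes and the pacemaker is faster, so it is never overtaken. Reversal can only be a collective effect.

## 3 Mean-field theory

For $N\to\infty$ the phase densities of the groups $j=1,2$ obey
$$
\partial_t\rho_j=D\,\partial_\phi^2\rho_j-\partial_\phi(b_j\rho_j),\qquad b_j=\omega_j+\operatorname{Im}(h_je^{-i\phi}),\tag{2}
$$
where
$$
h_j=1+K_jZ,\qquad Z=p_1z_1+p_2z_2,\qquad z_j=\int e^{i\phi}\rho_j\,d\phi .
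$$
In a stationary solution, group $j$ fires with mean frequency $\Omega_j=\int b_j\rho_j\,d\phi=\omega_j+\operatorname{Im}(h_j\bar z_j)$.

For $D=0$, the variable $\zeta=e^{i\phi}$ of a unit in a field $h$ satisfies
$$
\dot\zeta=i\omega\zeta+\tfrac12(h-\bar h\zeta^2).\tag{3}
$$
Let $h$ be constant. For $|h|<\omega$ the unit rotates with a frequency $\nu$, and for $|h|>\omega$ it has a rest point that attracts at a rate $\kappa$. The order parameters of the invariant density and of the rest point are, respectively,
$$
z=\frac{ih}{\omega+\nu},\quad \nu=\sqrt{\omega^2-|h|^2};\qquad\quad z=\frac{\kappa+i\omega}{\bar h},\quad\kappa=\sqrt{|h|^2-\omega^2}.\tag{4}
$$

A **reversed state** is a solution of $Z=p_1z_1+p_2z_2$ with $|h_1|<\omega_1$ and $|h_2|>\omega_2$, where the $z_j$ are given by (4). For such a state, $\nu$ refers to group 1 and $\kappa$ to group 2. Measuring phases from $\arg z_1$ (from any origin if $z_1=0$), we have
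$$
z_1=r,\qquad h_1=-iH,\qquad z_2=e^{i\chi}=C+iS,
$$
with $0\le r<1$ and $0\le H<\omega_1$. We abbreviate
$$
k=p_1K_1,\quad k'=p_2K_1,\quad q=p_1p_2K_1K_2,\quad \epsilon=\kappa-p_2K_2,\quad G=p_1(K_2-K_1)r.\tag{5}
$$
The relations $h_2\bar z_2=\kappa-i\omega_2$, $h_2=h_1+(K_2-K_1)Z$ and $|h_1-K_1Z|=1$ then become
$$
(G-iH)e^{-i\chi}=\epsilon+k'-i\omega_2,\tag{6}
$$
$$
(kr+k'C)^2+(H+k'S)^2=1.\tag{7}
$$

We turn to stability for $D>0$. For one group in a constant field, let $L=D\partial_\phi^2-\partial_\phi(b\,\cdot)$, and let $\rho$ be its stationary density. Given $(v,\tilde v)\in\mathbb C^2$ and $\operatorname{Re}\lambda\ge0$, solve
$$
(\lambda-L)x=-\partial_\phi(V\rho),\qquad \int x\,d\phi=0,\qquad V=\frac{ve^{-i\phi}-\tilde ve^{i\phi}}{2i}.\tag{8}
$$
The solution exists and is unique by Lemma 1 below. The response matrix $R(\lambda)$ maps $(v,\tilde v)$ to $(\int e^{i\phi}x,\int e^{-i\phi}x)$. In particular, $R(0)$ is the derivative of $(z,\bar z)$ with respect to $(h,\bar h)$. Complex conjugation gives $R_{22}(\lambda)=\overline{R_{11}(\bar\lambda)}$ and $R_{21}(\lambda)=\overline{R_{12}(\bar\lambda)}$.

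Linearize (2) about a stationary solution, with perturbations of zero mean. The eigenvalues with $\operatorname{Re}\lambda\ge0$ are exactly the zeros of
$$
\mathcal E(\lambda)=\det\big(I-kR^{(1)}(\lambda)-p_2K_2R^{(2)}(\lambda)\big),\tag{9}
$$
which does not depend on the origin of the phases. Equation (2) is semilinear parabolic, and its linearization has compact resolvent. By the principle of linearized stability [16, Sec. 5.1], the solution is locally exponentially stable in $H^1\times H^1$ if $\mathcal E$ has no zero with $\operatorname{Re}\lambda\ge0$. It is Lyapunov unstable if there is a zero with $\operatorname{Re}\lambda>0$. We use *stable* and *unstable* in these senses.

For comparison, the noiseless Ott–Antonsen reduction [17] lets both $z_j$ evolve by (3). With $|z_2|=1$ this is a three-dimensional system. At a reversed state its responses are
$$
R^{(1)}_0=\frac12\begin{pmatrix}\frac1{\lambda-i\nu}&\frac{-r^2}{\lambda-i\nu}\\[3pt] \frac{-r^2}{\lambda+i\nu}&\frac1{\lambda+i\nu}\end{pmatrix},\qquad R_0^{(2)}=\frac{\mathsf P}{\lambda+\kappa},\qquad \mathsf P=\frac12\begin{pmatrix}1&-z_2^2\\-\bar z_2^2&1\end{pmatrix}.\tag{10}
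$$
Since $\mathsf P$ is a projection of rank one, every $2\times2$ matrix $R$ satisfies
$$
(\lambda+\kappa)\det\big(I-kR-p_2K_2R_0^{(2)}\big)=(\lambda+\epsilon)\det(I-kR)-q\,\big(\operatorname{tr}(R\mathsf P)-k\det R\big).\tag{11}
$$
Putting $R=R_0^{(1)}$ and multiplying by $\lambda^2+\nu^2$ gives the characteristic polynomial of the reduction,
$$
\Pi(\lambda)=(\lambda+\epsilon)(\lambda^2-k\lambda+\nu^2+\mu k^2)-q(\alpha\lambda+\beta\nu-\mu k),\tag{12}
$$
where
$$
\alpha=\tfrac12(1+r^2\cos2\chi),\qquad\beta=r^2SC,\qquad\mu=\tfrac14(1-r^4).
$$

## 4 Fourier series expansion and weak-noise response

This section concerns a single group. We write $\|\cdot\|$ for the $L^2$ norm.

**Lemma 1.** *For $\operatorname{Re}\lambda\ge0$ and $f\in L^2$, the equation $(\lambda-L)x=\partial_\phi f$ has a unique solution of zero mean, and $\|x\|\le\|f\|/D$.*

*Proof.* For $n\ge1$ the Fourier coefficients $x_n=\int e^{in\phi}x$ satisfy
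$$
(\lambda/n+Dn-i\omega)x_n-\tfrac12(hx_{n-1}-\bar hx_{n+1})=-if_n .
$$
Multiply by $\bar x_n$ and sum. Since $x_0=0$, the terms containing $h$ add up to an imaginary number. Hence $D\sum n|x_n|^2\le\sum|f_n||x_n|$. Negative $n$ are treated in the same way. This gives the bound and uniqueness, and existence follows from the Fredholm alternative. ∎

**Lemma 2 (locked group).** *Let $(\omega,h)$ range over a compact subset of $\{0<\omega<|h|\}$, and let $D\to0$. Then, uniformly, $z$ tends to the rest point in (4) and $0<\Omega\le e^{-c/D}$ for some $c>0$. Moreover $R(\lambda)-\mathsf P/(\lambda+\kappa)\to0$, uniformly also in $\operatorname{Re}\lambda\ge0$. Here $\mathsf P$ is formed from the rest point.*

*Proof.* Let $e^{i\psi}$ be the rest point, $y=\phi-\psi\in[-\pi,\pi]$, and $U'=-b$. The stationary density and its flux $J=b\rho-D\rho'=\Omega/2\pi$ are [18]
$$
\rho(\phi)=\frac1{\mathcal N}\int_0^{2\pi}e^{[U(\phi+t)-U(\phi)]/D}\,dt,\qquad J=\frac{D(1-e^{-2\pi\omega/D})}{\mathcal N}.
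$$
As a function of $(\phi,t)$, the exponent has a unique global maximum. It is positive and nondegenerate, and lies at $\phi=\psi$. Laplace's method gives $\rho=O(D^{-1/2}e^{-cy^2/D})$ and $J=O(e^{-c/D})$, which proves the first two claims.

For a smooth periodic function $g$, direct differentiation shows that the solution of (8) satisfies
$$
(\lambda-L)\big(x+\partial_\phi(g\rho)\big)=\partial_\phi\big[\rho\,(Tg-V)+2Jg'\big],\qquad Tg=(\lambda-b')g-bg'-Dg''.
$$
Take for $g$ a quadratic polynomial in $y$, multiplied by a fixed cutoff that equals one near $y=0$. On Taylor coefficients up to order two, $T$ is triangular apart from one entry $-2D$, and its diagonal is $\lambda+\kappa$, $\lambda+2\kappa$, $\lambda+3\kappa$. For bounded $(v,\tilde v)$ we can therefore choose coefficients of size $O(1/(1+|\lambda|))$ such that, uniformly in $\lambda$,
$$
Tg-V=O(|y|^3),\qquad g(\psi)=\frac{V(\psi)}{\lambda+\kappa}+O(D).
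$$
Since $\||y|^3\rho\|=O(D^{5/4})$, Lemma 1 gives $\|x+\partial_\phi(g\rho)\|=O(D^{1/4})$. Consequently $\int e^{\pm i\phi}x=\pm ie^{\pm i\psi}V(\psi)/(\lambda+\kappa)+o(1)$, which is the last claim. ∎

A rotating group is more delicate, because without noise all its harmonics are undamped. We use the Möbius coordinate of Watanabe and Strogatz [19,20] and, as in [13], expand about the noiseless density. The error must be controlled both up to the imaginary axis and as $\nu\to0$.

**Lemma 3 (rotating group).** *Let $\omega$ range over a compact subset of $(0,\infty)$, and let $h=-iH$ with $0\le H<\omega$. Suppose that $D\le c_0\nu^4$ for a fixed $c_0$, and that $\tau=D/\nu^3$ is sufficiently small. Put*
$$
r=\frac H{\omega+\nu},\quad\gamma=\frac{D(\omega^2+H^2/2)}{\nu^2},\quad\theta=\frac{r^2}{1+4r^2+r^4},\quad w(\lambda)=\frac{4\gamma}{\lambda-2i\nu+4\gamma}.
$$
*Then $z=r+O(\nu\tau)$ and $\Omega=\nu+O(\nu\tau)$. Uniformly in $\operatorname{Re}\lambda\ge0$,*
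$$
(R_{11},R_{12})=\frac{(1,-r^2)+O(\tau)}{2(\lambda-i\nu+\gamma)}+\frac{\theta\,w(\lambda)}{2i\nu}(1,-r^4)+O(\tau/\nu).\tag{13}
$$

*Proof.* **Moment equations.** Let $u=e^{i\vartheta}=(\zeta-r)/(1-r\zeta)$. Then
$$
\zeta=r+(1-r^2)\sum_{n\ge1}(-r)^{n-1}u^n,\qquad 1-r^2=\frac{2\nu}{\omega+\nu}.\tag{14}
$$
With $A=\omega/\nu=(1+r^2)/(1-r^2)$ and $B=H/2\nu=r/(1-r^2)$, one finds
$$
b\,\partial_\phi=i\nu u\,\partial_u,\qquad\partial_\phi=i(B+Au+Bu^2)\partial_u,\qquad V\partial_\phi=(V_-+V_0u+V_+u^2)\partial_u,
$$
where
$$
V_-=\frac{v-r^2\tilde v}{2(1-r^2)},\qquad V_0=\frac{r(v-\tilde v)}{1-r^2},\qquad V_+=\frac{r^2v-\tilde v}{2(1-r^2)}.
$$
We take $|v|,|\tilde v|\le1$. The moments $m_n=\int u^n\rho$ and $y_n=\int u^nx$ have $m_0=1$ and $y_0=0$. For $n\ge1$ they satisfy
$$
in\nu\,m_n=D(Wm)_n,\qquad(\lambda-in\nu)y_n+D(Wy)_n=s_n,\tag{15}
$$
where $s_n=n(V_-m_{n-1}+V_0m_n+V_+m_{n+1})$ and
$$
\begin{aligned}(Wy)_n=n\big[&(n-1)B^2y_{n-2}+(2n-1)AB\,y_{n-1}+n(A^2+2B^2)y_n\\&+(2n+1)AB\,y_{n+1}+(n+1)B^2y_{n+2}\big].\end{aligned}
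$$
Note that $\gamma=D(A^2+2B^2)$. We first solve (15) for $n\le M$, setting all higher moments to zero. On this block the entries of $DW/\nu$ are $O(\tau)$. Constants may depend on $M$.

**Solution of the truncated system.** A Neumann series gives
$$
m_n=O(\tau^{\lceil n/2\rceil}),\qquad m_1=\frac{DAB}{i\nu}+O(\tau^2),\qquad m_2=\frac{DB^2}{i\nu}+O(\tau^2).\tag{16}
$$
Hence $\nu s_n=O(\tau^{\lfloor n/2\rfloor})$. Put $Y_n=\nu^2y_n$ and $d_n=(\lambda-in\nu+n^2\gamma)/\nu$. The second system in (15) takes the form
$$
(I+E)Y=(\nu s_n/d_n)_{n\le M},
$$
where $E_{nl}=O(\tau/|d_n|)$ for $0<|n-l|\le2$, and $E_{nl}=0$ otherwise.

All $|d_n|$ are at least $\omega^2\tau$, and at most one is smaller than $1/2$. Call that row resonant. The matrix $E$ is $O(1)$ in the resonant row and $O(\tau)$ elsewhere, and its diagonal vanishes. Therefore $E^2=O(\tau)$. The Neumann series converges, and the band structure gives $[(I+E)^{-1}]_{nl}=O(\tau^{\lfloor|n-l|/4\rfloor})$. It follows that
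$$
Y=O(1+1/|d_1|),\qquad Y_{M-1},\,Y_M=O(\tau^{M/4-3}).\tag{17}
$$

If row 1 is resonant, the other rows give $Y_n=O(\tau/|d_1|)$ for $n\ge2$, and then $d_1Y_1=\nu V_-+O(\tau)$. Since $w=O(\tau)$ in this case, (14) yields (13).

Otherwise $Y=O(1)$. Again $d_1Y_1=\nu V_-+O(\tau)$, and $Y_n=O(\tau)$ in every nonresonant row $n\ge2$. If a row $n\ge2$ is resonant, then $Y_1=\nu V_-/(i(n-1))+O(|d_n|)$, so that
$$
y_n=\frac{1}{\nu d_n}\Big[s_n-\frac{DW_{n1}V_-}{i(n-1)\nu}\Big]+O(\tau/\nu^2).
$$
We evaluate the bracket by (16), up to $O(\tau^2/\nu)$. It vanishes for $n\ge4$. It also vanishes for $n=3$, where both terms equal $3DB^2V_-/i\nu$. For $n=2$ it equals
$$
\frac{2DB}{i\nu}(BV_0-2AV_-)=-\frac{2DB}{i\nu}\,\frac{v-r^4\tilde v}{(1-r^2)^2}.
$$
Through (14), this produces the second term of (13). That term is $O(\tau/\nu)$ unless row 2 is resonant. Thus (13) holds for the truncated system in all cases.

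**Removal of the truncation.** Form approximations of $\rho$ and $x$ from the truncated moments, using the dual basis $\bar u^n\vartheta'(\phi)/2\pi$ with $|n|\le M$. Negative $n$ are obtained from the conjugate equations. The basis functions have norm $O(1/\nu)$. Residuals occur only for $|n|=M+1,M+2$, and they are bounded by (16) and (17).

The assumption $D\le c_0\nu^4$ gives $1/\nu=O(\tau^{-1})$ and $1/D=O(\tau^{-4})$. Apply Lemma 1 first to the error in $\rho$ and then to the error in $x$. Both errors are $O(\tau^{M/4-c_1})$ in $L^2$, with $c_1$ independent of $M$. Fix $M$ so large that they are $O(\tau^2)$. This proves (13). It also gives $z=r+O(\nu\tau)$, by (14) and (16). Finally, $\Omega=\omega-H\operatorname{Re}z$ and $\omega-Hr=\nu$. ∎

## 5 Role reversal between excitable and self-oscillatory elements

We begin with the coupling mismatch that a reversal requires.

**Theorem 1.** *If a reversed state exists, then*
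$$
p_1(K_2-K_1)>\sqrt{\omega_2^2-\omega_1^2}.\tag{18}
$$
*The same holds if, with the other parameters fixed, (2) has stationary solutions along a sequence $D\to0$ with $\liminf\Omega_1>0$ and $\Omega_2\to0$.*

*Proof.* The function $K\mapsto|1+KZ|$ is convex. It equals one at $K=0$, is less than one at $K_1$, and exceeds one at $K_2$. Hence $K_2>K_1$. Taking moduli in (6) gives $G^2\ge\omega_2^2-H^2>\omega_2^2-\omega_1^2$, and (18) follows because $r<1$.

For the second statement, pass to a subsequence along which the densities converge weakly. Their limits are invariant under the limiting noiseless flows. The assumptions on $\Omega_j$ force $|h_1|<\omega_1$ and $|h_2|\ge\omega_2$ in the limit. The limits of $z_1,z_2$ are then given by (4), by uniqueness of the invariant measure when $|h_j|\le\omega_j$ and by Lemma 2 otherwise. The argument above applies, since it allows $\kappa=0$. ∎

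As $K_1\to0$ and $\omega_1\to1$, condition (18) turns into $p_1K_2>\sqrt{\omega_2^2-1}$. We now show that every such $K_2$ gives a reversal. Put
$$
\sigma=p_1K_2,\qquad\epsilon_*=\sqrt{1+\sigma^2-\omega_2^2},\qquad e^{i\chi_*}=C_*+iS_*=\frac{\epsilon_*+i\omega_2}{\sigma+i}.
$$
Since $0<\epsilon_*<\sigma$, we have $S_*=(\omega_2\sigma-\epsilon_*)/(1+\sigma^2)>0$.

**Theorem 2.** *Fix $p_1\in(0,1)$, $\omega_2>1$ and $K_2>\sqrt{\omega_2^2-1}/p_1$. Fix also $0<\eta<p_2S_*$ and $d>0$, and let*
$$
\omega_1=1-\eta K_1,\qquad D=dK_1^2 .
$$
*The following hold for all sufficiently small $K_1>0$.*

*(a) Equation (2) has a stationary solution with*
$$
\Omega_1=(1+o(1))\sqrt{2(p_2S_*-\eta)K_1},\qquad 0<\Omega_2\le e^{-c/K_1^2}.
$$

*(b) This solution is stable if $d>d_c$ and unstable if $d<d_c$, where*
$$
d_c=\frac23\,(p_2S_*-\eta)\Big(p_1+\frac{p_2\sigma C_*^2}{\epsilon_*}\Big).\tag{19}
$$

*(c) If $\epsilon_*\ne p_2K_2$, which always holds for $p_1\le1/2$, then every other stationary solution is unstable.*

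The noise does not cause the firing in (a). The barrier of an isolated excitable unit is of order $K_1^{3/2}\gg D$, and the leading term of $\Omega_1$ does not depend on $d$. The noise serves only to keep the firing units apart.

*Proof.* (a) Let $Z_*=i(p_1+p_2e^{i\chi_*})$, so that $\operatorname{Re}Z_*=-p_2S_*$. On a small disc about $Z_*$,
$$
\nu^2=\omega_1^2-|1+K_1Z|^2=2K_1(-\operatorname{Re}Z-\eta)+O(K_1^2)
$$
is positive and of order $K_1$. Lemma 3 therefore applies to group 1, with $\tau=O(\sqrt{K_1})$. It gives $z_1\to i$ and $K_1R^{(1)}(0)\to0$.

With $z_2=ie^{i\chi_*}$ we have $(1+K_2Z_*)\bar z_2=\epsilon_*+p_2K_2-i\omega_2$. Thus at $Z_*$ group 2 is locked at this $z_2$, with $\kappa=\epsilon_*+p_2K_2$, and Lemma 2 applies on the disc. The map $Z\mapsto Z-p_1z_1-p_2z_2$ converges in $C^1$ to a map that vanishes at $Z_*$ with Jacobian determinant $\epsilon_*/\kappa\ne0$. It therefore has exactly one zero in a fixed neighborhood of $Z_*$, and this zero tends to $Z_*$. The two lemmas give the stated frequencies.

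(b) We have
$$
\gamma/K_1\to\hat\gamma=\frac{3d}{4(p_2S_*-\eta)} .
$$
By (13), $kR^{(1)}$ is uniformly bounded on $\operatorname{Re}\lambda\ge0$. It tends to zero along any sequence with $|\lambda\pm i\nu|/K_1\to\infty$ for both signs. Along such a sequence $\mathcal E=(\lambda+\epsilon_*)/(\lambda+\kappa)+o(1)$, which stays away from zero.

By conjugation it remains to consider $\lambda=i\nu+K_1\ell$, with $\ell$ bounded and $\operatorname{Re}\ell\ge0$. The first row of $kR^{(1)}$ tends to $p_1(1,-1)/[2(\ell+\hat\gamma)]$, and the second row tends to zero. By (11), uniformly for such $\ell$,
$$
\mathcal E\to\frac{\epsilon_*}{\kappa}\,\frac{\ell-\ell_*}{\ell+\hat\gamma},\qquad\ell_*=-\hat\gamma+\frac12\Big(p_1+\frac{p_2\sigma C_*e^{-i\chi_*}}{\epsilon_*}\Big).
$$
The sign of $\operatorname{Re}\ell_*$ is that of $d_c-d$. For $d>d_c$, $\mathcal E$ has no zero in the closed right half-plane. For $d<d_c$, Hurwitz's theorem provides one in the open right half-plane.

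(c) Take any sequence of stationary solutions with $K_1\to0$ along which $Z$ converges. The drift $b_1$ tends to $1-\sin\phi$, whose only invariant probability measure sits at $\pi/2$. Hence $z_1\to i$.

We claim that $R^{(1)}$ stays locally bounded on $\operatorname{Re}\lambda>0$. Let $X_t(\phi)$ be the stochastic flow of a unit of group 1. The solution of (8) satisfies
$$
\int e^{\pm i\phi}x\,d\phi=\int_0^\infty e^{-\lambda t}\int V\rho\;\partial_\phi\langle e^{\pm iX_t(\phi)}\rangle\,d\phi\,dt .
$$
The limiting flow consists of parabolic Möbius maps, so its derivative is $O(1+t^2)$ uniformly in $\phi$. The positive quantity $\partial_\phi X_t=\exp\int_0^tb_1'(X_s)\,ds$ converges to that derivative in mean, uniformly in $\phi$, for each fixed $t$. Given $\delta>0$, there is thus a time $t_0$ with $\sup_\phi\langle\partial_\phi X_{t_0}\rangle\le e^{\delta t_0}$ for all small $K_1$. The Markov property gives $\langle\partial_\phi X_t\rangle=O(e^{\delta t})$, which proves the claim. Hence $kR^{(1)}\to0$ locally uniformly on $\operatorname{Re}\lambda>0$.

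Suppose that $|h_2|<\omega_2$ in the limit. Then Lemma 3 applies to group 2. With $\nu$ and $\mu$ formed from that group,
$$
\mathcal E\to\frac{\lambda^2-p_2K_2\lambda+\nu^2+\mu(p_2K_2)^2}{\lambda^2+\nu^2}.
$$
The limit has zeros with positive real part, so the solutions are eventually unstable.

Suppose instead that $|h_2|\ge\omega_2$ in the limit. As in Theorem 1, $z_2$ tends to the rest point in (4). In the limit $(1+i\sigma)\bar z_2=\epsilon-i\omega_2$, so $\epsilon=\pm\epsilon_*$. The plus sign gives $Z\to Z_*$, and the solutions are eventually those of (a). For the minus sign, $\kappa=p_2K_2-\epsilon_*$ is nonzero by assumption. Lemma 2 then gives $\mathcal E\to(\lambda-\epsilon_*)/(\lambda+\kappa)$, and the solutions are again unstable. ∎

Theorem 2 might suggest that reversal always needs noise. However, it keeps $K_2$ at a fixed distance from the bound. Close to the bound, the collective phase of the pacemakers relaxes as slowly as the excitable units fire, and its delayed response can desynchronize them.

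**Theorem 3.** *(a) For every $p_1\in(0,1)$ and $\omega_2>1$ there is a nonempty open set of parameters $(\omega_1,K_1,K_2)$ that admit a reversed state for which all roots of $\Pi$ have negative real part. The closure of this set contains the point $(1,0,\sqrt{\omega_2^2-1}/p_1)$, where (18) becomes an equality.*

*(b) For any reversed state with this property and all sufficiently small $D>0$, equation (2) has a stable stationary solution with $\Omega_1=\nu+o(1)$ and $0<\Omega_2\le e^{-c/D}$.*

*(c) For the same parameters, let $D=0$ and let (1) contain $\lfloor p_1N\rfloor$ excitable units. For all large $N$ there is a nonempty open set of initial phases with the following property. For all $t\ge0$, every pacemaker stays in a small fixed arc, while every excitable unit has $\dot\phi_i\ge(\omega_1-H)/2>0$.*

*Proof.* (a) Let $C_0=1/\omega_2$ and $S_0=\sqrt{1-C_0^2}$, and fix $s$ with $S_0<s<S_0/C_0$. For small $\delta>0$ prescribe
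$$
\nu=\delta,\qquad\epsilon=s\delta,\qquad k'=p_2K_1=\delta^2/S_0 .
$$
Equation (6) is equivalent to the pair
$$
H=\omega_2C-(\epsilon+k')S,\qquad G=\omega_2S+(\epsilon+k')C.\tag{20}
$$
At $\delta=0$, equation (7) and the first equation in (20) are solved by $(H,C,S)=(1,C_0,S_0)$. Since $S_0\ne0$, the implicit function theorem continues this solution $(H,\chi)$, and (7) gives $H=1-\delta^2+O(\delta^3)$. Define
$$
\omega_1=\sqrt{H^2+\nu^2}=1-\tfrac12\delta^2+O(\delta^3),\qquad r=\frac H{\omega_1+\nu},\qquad K_2=K_1+\frac G{p_1r},
$$
with $G$ from (20). Rotate the phases so that $h_1-K_1Z=1$, which (7) allows. These data form a reversed state with $\kappa=\epsilon+p_2K_2>0$.

As $\delta\to0$ we have $r\to1$, $p_1K_2\to\omega_2S_0=\sqrt{\omega_2^2-1}$ and $q/\delta^2\to\omega_2$. Therefore
$$
\delta^{-3}\Pi(\delta\ell)\to\ell^3+s\ell^2+(1-C_0)\ell+s-S_0 .
$$
The Routh–Hurwitz conditions for this cubic are exactly $S_0<s<S_0/C_0$. Finally, the self-consistency map has Jacobian determinant $\Pi(0)/\kappa\nu^2\ne0$. The state and the location of the roots thus persist under small changes of the parameters.

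(b) By Lemmas 2 and 3, the self-consistency map converges in $C^1$ near the reversed state as $D\to0$. This gives the stationary solution and its frequencies.

Suppose that $\mathcal E$ had zeros $\lambda_D$ with $\operatorname{Re}\lambda_D\ge0$ along a sequence $D\to0$. By the two lemmas they are bounded, and we may assume $\lambda_D\to\lambda$ with $\operatorname{Im}\lambda\ge0$. Multiply the two rows of the matrix in (9) by $\lambda_D-i\nu+\gamma$ and $\lambda_D+i\nu+\gamma$, respectively, and pass to the limit. If $\lambda\ne2i\nu$, the terms containing $w$ disappear. We obtain $\Pi(\lambda)=0$, a contradiction.

If $\lambda=2i\nu$, we may assume $w(\lambda_D)\to w$ with $|w|\le1$. Inserting (13) into (11) gives $\Pi(2i\nu)+w\Sigma=0$, where
$$
\Sigma=\theta\left\{\frac{3\nu}{2i}\Big[k(\epsilon+2i\nu)+\frac q2(1+r^4e^{-2i\chi})\Big]+\frac{1-r^6}4\,k\,\big[k(\epsilon+2i\nu)+q\big]\right\}.\tag{21}
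$$
Appendix A shows that $|\Sigma|<|\Pi(2i\nu)|$, so this is a contradiction too.

Part (c) is proved in Appendix B. ∎

For a concrete example take $p_1=1/2$, $a=\sqrt{0.68074}$ and
$$
(\omega_1,\omega_2,K_1,K_2)=(0.82,\ 1.48,\ 0.06,\ 3.185)/a\approx(0.994,\ 1.794,\ 0.073,\ 3.860).
$$
Equations (4)–(7) hold exactly with $r=S=0.8$, $C=0.6$ and $(H,\nu,\epsilon)=(0.8,\,0.18,\,0.08)/a$. Here
$$
a^3\Pi(\lambda/a)\approx\lambda^3+0.05\lambda^2+0.010526\lambda+0.000172,
$$
which satisfies the Routh–Hurwitz conditions. The pacemakers, whose free frequency is about $1.49$, stand still. The excitable units fire with frequency about $0.22$.

## 6 Conclusion

In a mixed population with purely attractive coupling, the units that fire need not be the units that can fire on their own. For stationary states at weak noise, an exchange of roles requires the positive coupling-frequency correlation (18). It occurs for every mixing ratio and every pacemaker frequency, provided the other parameters are chosen suitably. In particular, an arbitrarily small excitable minority can silence a fast pacemaker majority and do the firing itself.

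These results have limits. Our constructions use excitable units close to threshold, the noiseless window that we found is narrow, and stability is local. We have not excluded reversal by a time-dependent mean field when (18) fails. The instability for $d<d_c$ is oscillatory, and it would be interesting to know whether it leads to a collective rhythm in which the pacemakers remain silent.

## Appendix A: The second harmonic

Write $\Pi=\lambda^3+a_2\lambda^2+a_1\lambda+a_0$, where
$$
a_2=\epsilon-k,\qquad a_1=\nu^2+\mu k^2-\epsilon k-q\alpha,\qquad a_0=\epsilon(\nu^2+\mu k^2)+q\mu k-q\beta\nu .
$$
Assume that no root has positive real part. Then $a_0,a_1,a_2\ge0$ and $a_0\le a_1a_2$. We use $\mu\le1/4$ and $\mu\le(1-r^2)/2\le\alpha$.

From $\epsilon\ge k$ and $a_1\ge0$ we get
$$
\tfrac34\epsilon k+q\alpha\le\nu^2,\qquad k<\tfrac65\nu,\qquad a_1<\nu^2.\tag{22}
$$
The inequalities $0\le a_0\le\nu^2a_2$ then give
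$$
k\nu\le q\beta\le\nu(\epsilon+k)=\nu(a_2+2k).\tag{23}
$$
Since $\Pi(2i\nu)=a_0-4\nu^2a_2+2i\nu(a_1-4\nu^2)$, it follows that
$$
|\Pi(2i\nu)|\ge\max(3\nu^2a_2,\ 6\nu^3).
$$

In (21) we have $\theta\le1/6$ and $(1-r^6)/4\le\min(1/4,\,3\alpha/2)$. Moreover,
$$
\tfrac12\big|1+r^4e^{-2i\chi}\big|=\big|r^2(\alpha-i\beta)+\tfrac12(1-r^2)\big|\le2\alpha+\beta .
$$
Using (22) and (23), we obtain
$$
6|\Sigma|\le\tfrac32\nu\,(2\nu k+\epsilon k+2q\alpha+q\beta)+\tfrac14k\,(2\nu k+\epsilon k)+\tfrac32kq\alpha\le14\nu^3+\tfrac32\nu^2a_2 .
$$
Hence $|\Sigma|<\frac12|\Pi(2i\nu)|$.

## Appendix B: Finite populations without noise

We prove Theorem 3(c) with the Watanabe–Strogatz transformation [19,20], which was applied to chimeras in [21]. Let $T_z(u)=(u+z)/(1+\bar zu)$, and write the initial excitable phases as $e^{i\phi_l(0)}=T_{z_1}(u_l)$. Let $[u^n]$ denote the average of $u_l^n$ over these units.

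Fix $r_1\in(r,1)$ and a small $\delta>0$, and take $N>1/\delta$. We require that the pacemakers start at distance less than $\delta$ from $\arg z_2$, and that
$$
\sum_{n\ge1}r_1^{\,n-1}\big|[u^n]\big|<\delta .
$$
These conditions are open. Equally spaced $u_l$ satisfy the second one when $N$ is large.

All excitable units obey (3) with the same field $h_1(t)$, and the flow of (3) consists of automorphisms of the unit disc. Let $z(t)$ solve that equation with $z(0)=z_1$. Then $e^{i\phi_l(t)}=T_{z(t)}(e^{i\vartheta(t)}u_l)$ with a common angle $\vartheta(t)$. As long as $|z|\le r_1$, the order parameter of the group is
$$
z+(1-|z|^2)\sum_{n\ge1}(-\bar z)^{n-1}e^{in\vartheta}[u^n]=z+O(\delta).
$$

Let $\psi(t)$ be the phase of one pacemaker. While $(z,\psi)$ stays in a small fixed neighborhood of $(z_1,\arg z_2)$, the drift $b_2$ is decreasing on the arc occupied by the pacemakers. Their mutual distances therefore remain below $2\delta$, and $Z=p_1z+p_2e^{i\psi}+O(\delta)$.

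Thus $(z,\psi)$ solves the three-dimensional reduction of Sec. 3 up to a forcing of size $O(\delta)$, uniformly in $N$. The equilibrium of the reduction is exponentially stable, since its characteristic polynomial is $\Pi$. By variation of constants, $(z,\psi)$ stays within $O(\delta)$ of it, and so never leaves the neighborhood if $\delta$ is small. For all $t\ge0$ the pacemakers stay within $O(\delta)$ of $\arg z_2$, and the excitable units have $\dot\phi_l\ge\omega_1-|h_1(t)|=\omega_1-H-O(\delta)$. ∎

## Appendix C: Frequencies placed symmetrically about the threshold

The bifurcation diagrams in [7] use $p_1=p_2$ and $\omega_1+\omega_2=2$. This choice excludes the states of Theorem 3.

**Proposition.** *If $p_1\ge p_2$ and $\omega_1+\omega_2\le2$, then at every reversed state $\Pi$ has a root with positive real part. Stationary solutions that converge to such a state as $D\to0$ are unstable for small $D$.*

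*Proof.* Suppose that there is no such root. By (23), $\beta=r^2SC>0$. Equation (6) gives $\omega_2=GS+HC$, and $G>0$ by Theorem 1. Hence $S,C>0$.

Put $m=(1-r^2)/2$, so that $\nu=Hm/r$ and $\alpha=m+r^2C^2\ge2rC\sqrt m$. By (22) and (23),
$$
k\le\frac{\nu\beta}\alpha\le\tfrac12HS\sqrt m,\qquad\text{so}\qquad4k^2\le\tfrac12H^2S^2\le H^2(1-C).
$$
Since $k'\le k$, equation (7) gives
$$
1\le H+k'S+\frac{2k^2}H\le H+k'S+\tfrac12H(1-C).
$$
On the other hand, (20) together with $\epsilon\ge k\ge k'$ and $1/C\ge2-C$ yields $\omega_2\ge H(2-C)+2k'S$. Adding $\omega_1>H$, we find $\omega_1+\omega_2>2$, a contradiction.

By Lemmas 2 and 3, $\mathcal E\to\Pi/[(\lambda+\kappa)(\lambda^2+\nu^2)]$ locally uniformly on $\operatorname{Re}\lambda>0$. Hurwitz's theorem gives the instability. ∎
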